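# Berry–Esseen bounds over all angles for the empirical covariance function of a Gaussian isotropic random field on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $R_M$ be the error of the empirical covariance function of an isotropic Gaussian field on the two-dimensional sphere, computed from one complete realization after removing the frequencies below $M$. Leonenko, Taqqu and Terdik gave a normal approximation for $R_M$ at one fixed angle. We approximate the probability that the whole curve $R_M$ stays between two arbitrary boundaries. If the angular spectrum consists of a bounded number of monotone pieces, the Gaussian approximation error is $O(M^{-1/2})$, which is optimal over this class. For general spectra this bound is false, since the error can exceed a constant times $M^{-1/2}\log^{1/2}M$. For every spectrum of finite variance the error is $O(M^{-1/2}\log^{3/2}M)$, and it is $O(M^{-1}\log^3M)$ for boundaries symmetric about zero.

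**MSC 2020 subject classifications:** Primary 60F05, 60G60; secondary 62M30.

**Keywords and phrases:** Cosmic variance, Edgeworth expansion, Legendre polynomials, simultaneous bands.

**Contents:** 1 Introduction. 2 Preliminaries. 3 Probabilities of polyhedra. 4 Distribution of the error curve. 5 Removing the logarithmic factor. 6 Lower bounds. 7 Conclusion. A Examples. B Auxiliary formulae.

## 1. Introduction

We study a centered isotropic Gaussian field on the unit sphere $\mathbb S_2$, of which one realization is observed everywhere. The motivating example is the cosmic microwave background. One realization says little about the low frequencies of the field, an effect known as cosmic variance. Leonenko, Taqqu and Terdik [9] therefore remove the frequencies $\ell<M$ before estimating the covariance function. Their Theorem 5.1 is a Berry–Esseen bound for the remaining error $R_M$ at one fixed angle.

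Our aim is to treat all angles at once, as simultaneous confidence bands and supremum tests require. We compare the probability that $R_M$ stays between two boundaries with the same probability for the Gaussian process having the same covariance. Let $\Delta_M$ be the largest difference over all boundaries, however irregular. We prove that
$$\Delta_M\le CM^{-1/2}\qquad\text{for every monotone spectrum},$$
with an absolute constant. This is already the worst-case order at a single angle. The bound extends to spectra with boundedly many monotone pieces, but we show that it fails for general spectra. For those we prove bounds with logarithmic factors, assuming only finite variance.

The law of the estimator is studied in [13] and [9]. At one angle, Berry–Esseen bounds and Edgeworth expansions come from [16], and the exact order in total variation from [12]. At $p$ angles the problem belongs to Gaussian approximation over rectangles, see [2], [6], [10]. For $n$ bounded summands and unrestricted correlations, Chernozhukov, Chetverikov, Kato and Koike [3] obtained the sharp bound $n^{-1/2}\log(ep)$ times a Gaussian width. They also showed that the logarithm is necessary in that generality. The Edgeworth expansion over rectangles in [8] assumes a nondegenerate covariance matrix. Here there is a continuum of angles, with no control on degeneracy, and removing the logarithm depends on the structure of the Legendre polynomials.

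Section 2 fixes the notation. Section 3 contains estimates for polyhedra, which Section 4 turns into an expansion valid for every spectrum. Section 5 removes the logarithm for piecewise monotone spectra, and Section 6 gives lower bounds. Section 7 concludes. Examples and standard formulae are collected in the appendices.

The principal results are Theorems 5.1 and 6.1. Together they show that the worst-case order of the simultaneous approximation changes when the spectrum is allowed to be irregular, which does not happen at a single angle. Both rest on Theorem 4.1.

## 2. Preliminaries

Let $f_\ell\ge0$ be the angular spectrum, so that the covariance at angle $\gamma$ is $\sum_\ell \frac{2\ell+1}{4\pi}f_\ell P_\ell(t)$, where $t=\cos\gamma$.

**Assumption:** The field is Gaussian and $\sum_\ell(2\ell+1)f_\ell<\infty$.

Put
$$r_\ell=\ell+\tfrac12,\qquad s_\ell=r_\ell^{-1/2},\qquad c_\ell=f_\ell\sqrt{r_\ell}/(2\pi).$$
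By [9, Theorem 3.1 and (4.6)], the truncated error is, jointly in $t\in[-1,1]$,
$$R_M(t)=\sum_{\ell\ge M}c_\ell X_\ell P_\ell(t),\qquad X_\ell=s_\ell\big(\tfrac12U_{2\ell+1}-r_\ell\big),$$
where the $U_{2\ell+1}$ are independent $\chi^2_{2\ell+1}$ variables. Its Gaussian counterpart is
$$G_M(t)=\sum_{\ell\ge M}c_\ell Z_\ell P_\ell(t),$$
with independent standard normal $Z_\ell$. Both series converge uniformly almost surely, since $\sum c_\ell<\infty$ and $|P_\ell|\le1$.

A *band* is a set
$$B=\{h\in C[-1,1]: a(t)\le h(t)\le b(t)\text{ for all }t\},$$
where $a,b:[-1,1]\to[-\infty,\infty]$ are arbitrary. It is *symmetric* if $a=-b$. Define
$$\Delta_M=\sup_B\big|\mathbb P(R_M\in B)-\mathbb P(G_M\in B)\big|,$$
and let $\Delta_M^{\rm sym}$ be the supremum over symmetric bands. The latter bounds the Kolmogorov distance between $\sup_t\omega(t)|R_M(t)|$ and $\sup_t\omega(t)|G_M(t)|$ for every weight $\omega\ge0$.

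We write $\varphi$ for the standard normal density in any dimension and $H_3(z)=z^3-3z$. The letters $C,c$ denote positive constants, absolute unless stated otherwise. Always $M\ge2$. The first Edgeworth term of a band is
$$\mathcal E_M(B)=\frac13\sum_{\ell\ge M}s_\ell e_\ell(B),\qquad e_\ell(B)=\mathbb E\big[H_3(Z_\ell)\mathbf 1\{G_M\in B\}\big].$$

**Remark 2.1.** Let $\sigma_M^2=\operatorname{Var}R_M(t)>0$. The skewness of $R_M(t)$ is $\kappa_{3,M}=2\sigma_M^{-3}\sum_{\ell\ge M} s_\ell c_\ell^3P_\ell(t)^3$. For the one-angle band $B=\{h(t)\le x\sigma_M\}$,
$$\mathcal E_M(B)=\tfrac16\kappa_{3,M}(1-x^2)\varphi(x).\tag{2.1}$$
The bound in [9, Theorem 5.1] is printed as $0.7056\,\kappa_{3,M}$. This can be negative, so it has to be read with $|P_\ell|^3$ in place of $P_\ell^3$. It is then at most $CM^{-1/2}$, and it can be smaller for particular spectra.

**Remark 2.2.** The class of events must be restricted. By (B.3), the squared Hellinger distance between $X_\ell$ and $Z_\ell$ is at least $c/\ell$ for large $\ell$. If all $f_\ell>0$, the laws of $R_M$ and $G_M$ are therefore mutually singular, by Kakutani's theorem [7].

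## 3. Probabilities of polyhedra

In this section $K\subset\mathbb R^n$ is an intersection of at most $m$ closed half-spaces, $Z$ is standard normal in $\mathbb R^n$, and $\lambda\ge1$ satisfies $\lambda^2\ge\log m$. We may assume that $K\ne\mathbb R^n$ and that $K$ has interior points, since otherwise the propositions below are trivial.

Let $F_j$ be the facets of $K$, with outer unit normals $v_j$. A *ridge* $D$ is a face of codimension two. It lies in exactly two facets $F_i,F_j$, whose normals make an angle $\alpha=\alpha_D\in(0,\pi)$. Let $\nu_i,\nu_j$ be the outer unit normals of $D$ within the hyperplanes of these facets. There are orthonormal vectors $p=p_D$, $q=q_D$ with
$$v_i,v_j=\cos(\alpha/2)\,p\pm\sin(\alpha/2)\,q,\qquad \nu_i,\nu_j=\sin(\alpha/2)\,p\mp\cos(\alpha/2)\,q.$$
Hence
$$\nu_i+\nu_j=2\sin(\alpha/2)\,p,\qquad \sum_{k\in\{i,j\}}(\nu_k\cdot y)(v_k\cdot y)=\sin\alpha\,\big((p\cdot y)^2-(q\cdot y)^2\big).\tag{3.1}$$
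Integrals over a face use Lebesgue measure on that face. For a rapidly decreasing vector field $Y$, the divergence theorem within a facet gives
$$\int_{F_j}\operatorname{div}Y=\int_{F_j}\partial_{v_j}(v_j\cdot Y)+\sum_{D\subset F_j}\int_D\nu_j\cdot Y.\tag{3.2}$$
Let $\mathcal U$ be the set of all $v_j,p_D,q_D$. It has at most $m^2$ elements.

The next lemma follows Nazarov's normal cone argument [11]. Related integrations over faces and their intersections are used for Gaussian comparison in [10] and [4].

**Lemma 3.1.** *Let $L\ge1$, and let $\rho=e^{-V}$ be a probability density with $\|\nabla^2V\|_{\rm op}\le L$. Let $\Xi\ge1$ be $L$-Lipschitz, with $|u\cdot\nabla V|\le\Xi$ for all $u\in\mathcal U$. Then, for $0\le k\le3$,*
$$\sum_j\int_{F_j}\Xi^k\rho\le C_L\int_{\mathbb R^n}\Xi^{k+1}\rho,\qquad \sum_D\alpha_D\int_D\Xi^k\rho\le C_L\int_{\mathbb R^n}\Xi^{k+2}\rho.$$

*Proof.* Take $x$ in the relative interior of a facet or ridge, and $y$ in its normal cone with $|y|\le1/(2L\Xi(x))$. Then $\Xi(x+y)\ge\Xi(x)/2$, and Taylor's formula gives $\rho(x+y)\ge e^{-2}\rho(x)$. These $y$ form a segment of length $1/(2L\Xi(x))$ for a facet, and a sector of area $\alpha_D/(8L^2\Xi(x)^2)$ for a ridge.

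The map $(x,y)\mapsto x+y$ preserves measure. It is injective, also across different faces, because $x$ is the point of $K$ nearest to $x+y$. Integrating $\Xi^{k+1}\rho$, respectively $\Xi^{k+2}\rho$, over its image proves the claims. □

**Proposition 3.1.** *Let $s>0$, $L\ge 1$, and let $w_1,\dots,w_n$ be smooth functions on $\mathbb R$ with $\mathbb Ew_k(Z_k)=0$ and*
$$|w_k(z)|\le Ls(1+z^2),\quad |w_k'|\le\min(Ls\lambda,\tfrac12),\quad (1+|z|)|w_k''(z)|+|w_k'''(z)|\le L.\tag{3.3}$$
*Put $w(Z)=(w_k(Z_k))_k$ and $g(\theta)=\mathbb P(Z+\theta w(Z)\in K)$. Then on $[0,1]$*
$$|g'|\le C_Ls\lambda^3,\qquad |g''|\le C_Ls^2\lambda^6,$$
*and*
$$g'(0)=\sum_k\mathbb E\big[\mathbf 1_K(Z)\big(Z_kw_k(Z_k)-w_k'(Z_k)\big)\big].\tag{3.4}$$

*Proof.* Constants may depend on $L$. The map $\psi_k(z)=z+\theta w_k(z)$ has derivative in $[1/2,3/2]$. Thus $Z+\theta w(Z)$ has a density $\rho=\exp(-\sum_k V_k(x_k))=e^{-V}$ with Gaussian decay. At $x_k=\psi_k(z)$,
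$$V_k'(x_k)=\frac z{\psi_k'(z)}+\frac{\psi_k''(z)}{\psi_k'(z)^2}.$$
By (3.3), $|V_k'(x_k)|\le C(1+|z|)$ and $|V_k''|\le C$. Define $W_k(x_k)=w_k(z)$, so that $|W_k'|\le Cs\lambda$. The function
$$\Xi=\lambda+\max_{u\in\mathcal U}\Big(|u\cdot\nabla V|+\frac{|u\cdot W|}{s\lambda}\Big)$$
is then $C$-Lipschitz.

Under $\rho$, the $V_k'$ are independent, centered and uniformly sub-Gaussian. The $W_k/s$ are independent, centered and uniformly sub-exponential. Apply (B.5) with exponent $\beta=4\lambda^2$. Since $|\mathcal U|^{1/\beta}\le e^{1/2}$, we get $\|\Xi\|_{L^4(\rho)}\le C\lambda$.

Differentiating expectations of test functions of $Z+\theta w(Z)$ gives
$$\partial_\theta\rho=-\operatorname{div}(\rho W),\qquad \partial_\theta^2\rho=\sum_{k,l}\partial_k\partial_l(\rho W_kW_l).$$
The first identity yields (3.4) and $g'=-\sum_j\int_{F_j}(v_j\cdot W)\rho$. Since $|v_j\cdot W|\le s\lambda\Xi$, Lemma 3.1 gives $|g'|\le Cs\lambda^3$.

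The second identity gives $g''=\sum_j\int_{F_j}\operatorname{div}\big(\rho\,(v_j\cdot W)W\big)$. By (3.2) and (3.1),
$$g''=\sum_j\int_{F_j}\partial_{v_j}\big(\rho\,(v_j\cdot W)^2\big)+\sum_D\sin\alpha_D\int_D\big((p_D\cdot W)^2-(q_D\cdot W)^2\big)\rho.$$
The integrands are bounded in modulus by $Cs^2\lambda^2\Xi^3\rho$ and $s^2\lambda^2\Xi^2\rho$ respectively. Lemma 3.1 gives $|g''|\le Cs^2\lambda^2\int\Xi^4\rho\le Cs^2\lambda^6$. □

The following estimate is an infinitesimal counterpart of the bound in [3, Theorem 1]. We prove it directly from the Brascamp–Lieb inequality. A covariance inequality of the same kind is used in [14].

**Proposition 3.2.** *If $I'\subset\{1,\dots,n\}$ and $|v_{jk}|\le\varepsilon$ for all $j$ and all $k\in I'$, then*
$$\sum_{k\in I'}\big|\mathbb E[H_3(Z_k)\mathbf 1_K(Z)]\big|\le C\varepsilon\lambda^3.$$

*Proof.* Let $\sigma_j=\int_{F_j}\varphi$. Let $\mathbb E_j$ denote expectation under the density $\varphi/\sigma_j$ on $F_j$, and put $\mu_j=\mathbb E_jx$. Since $H_3(x_k)\varphi=-\partial_k((x_k^2-1)\varphi)$,
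$$\mathbb E[H_3(Z_k)\mathbf 1_K(Z)]=-\sum_jv_{jk}\,\sigma_j\,\mathbb E_j(x_k^2-1).$$
The facet is convex, so $\operatorname{Var}_jx_k\le1$ (Appendix B, item 4). Hence
$$|\mathbb E_j(x_k^2-1)|\le\mu_{jk}^2+1-\operatorname{Var}_jx_k=2\mu_{jk}^2+\mathbb E_j(1-x_k^2).$$
Extending the sum of these nonnegative terms to all $k$, we bound the quantity in the statement by
$$\varepsilon\Big(2\sum_j\sigma_j|\mu_j|^2+\sum_j\int_{F_j}(n-|x|^2)\varphi\Big).\tag{3.5}$$

Add the directions of the nonzero $\mu_j$ to $\mathcal U$, and put $\Xi(x)=\lambda+\max_{u\in\mathcal U}|u\cdot x|$. As before, $\|\Xi\|_{L^4(\varphi)}\le C\lambda$. Since $|\mu_j|^2\le\mathbb E_j\Xi^2$, Lemma 3.1 bounds the first sum in (3.5) by $C\lambda^3$.

The integrand in the second sum is $\operatorname{div}(x\varphi)$. By (3.2) and (3.1), that sum equals
$$\sum_j\int_{F_j}\big(1-(v_j\cdot x)^2\big)\varphi+\sum_D2\sin(\alpha_D/2)\int_D(p_D\cdot x)\varphi.$$
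This is at most $\sum_j\sigma_j+\sum_D\alpha_D\int_D\Xi\varphi\le C\lambda^3$. □

## 4. Distribution of the error curve

Let $I$ be a set of $n$ consecutive integers, all at least $M$, and write $u_I(t)=(c_\ell P_\ell(t))_{\ell\in I}$. After conditioning on the frequencies outside $I$, a band becomes a *section*
$$K=\Big\{x\in\mathbb R^I: h+\sum_{\ell\in I}c_\ell x_\ell P_\ell\in B\Big\},\qquad h\in C[-1,1].$$
We first approximate sections by polyhedra. The number of half-spaces depends on the length of $I$ and not on its position, which will be essential in Section 5.

**Lemma 4.1.** *Let $K$ be a nonempty section and $0<\delta\le1$. There is an intersection $K'$ of at most $(2n/\delta)^C$ half-spaces, with normals of the form $\pm u_I(t)/|u_I(t)|$, such that $\mathbb P(\xi\in K\triangle K')\le\delta$ for every random vector $\xi$ whose coordinates are independent, with densities at most $1$ and second moments at most $3$.*

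*Proof.* The section is an intersection of half-spaces with normals of the stated form. We begin by covering these normals.

Let $k=\min I$. By the recurrence (B.1), $u_I=P_kQ_1+P_{k+1}Q_2$, where $Q_1,Q_2$ are vectors of polynomials of degree at most $n$. Put $Q_3=|Q_1|^2Q_2-(Q_1\cdot Q_2)Q_1$ and $\widehat Q_i=Q_i/|Q_i|$, with $0/0=0$. If $Q_1(t)\ne0$, then $u_I(t)$ lies in the span of the orthogonal vectors $Q_1(t),Q_3(t)$. Otherwise it is a multiple of $Q_2(t)$. So every normal equals $\sum_{i=1}^3\beta_i\widehat Q_i(t)$ with $|\beta_i|\le1$.

Off the zeros of $Q_i$, the derivative of each coordinate of $\widehat Q_i$ has the sign of a polynomial of degree at most $9n$. Thus $[-1,1]$ splits into $O(n^2)$ points and intervals on which all coordinates are monotone. The curve $(\widehat Q_1,\widehat Q_2,\widehat Q_3)$ therefore has total variation $O(n^3)$. Consequently, for $0<\eta<1$, the normals of $K$ can be divided into at most $Cn^3\eta^{-4}$ classes of diameter at most $\eta$.

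Choose a normal $v_j$ in each class, and let $b_j$ be the infimum of the offsets of the half-spaces in that class. It is finite because $K\neq\emptyset$. Put
$$\Psi(x)=\max_j(v_j\cdot x-b_j),\qquad K'=\{\Psi\le0\}.$$
If $|x|\le\varrho$ and $x\in K\triangle K'$, then $|\Psi(x)|\le\eta\varrho$.

The density of $\xi$ has integral at most $2n$ over the boundary of any convex polyhedron. Indeed, the unit normal satisfies $\sum_k|v_k|\ge1$, and almost every line parallel to a coordinate axis meets the boundary at most twice. Since $|\nabla\Psi|=1$ almost everywhere, Markov's inequality and the coarea formula give
$$\mathbb P(\xi\in K\triangle K')\le3n\varrho^{-2}+4n\eta\varrho.$$
Take $\varrho=\eta^{-1/3}$ and $\eta=(\delta/(7n))^{3/2}$. □

**Lemma 4.2.** *Let $I'\subset I$, and suppose that $c_k|P_k(t)|\le\varepsilon|u_I(t)|$ for all $k\in I'$ and all $t$. Then, for every band $B$,*
$$\sum_{k\in I'}|e_k(B)|\le C\varepsilon\log^{3/2}(2n)+C/n.$$

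*Proof.* Condition on the frequencies outside $I$, and use Lemma 4.1 with $\delta=n^{-3}$. The variables $H_3(Z_k)/\sqrt6$ are orthonormal, so the Cauchy–Schwarz and Bessel inequalities give
$$\sum_{k\in I}\big|\mathbb E[H_3(Z_k)(\mathbf 1_K-\mathbf 1_{K'})(Z)]\big|\le\sqrt{6n\delta}.\tag{4.1}$$
Apply Proposition 3.2 to $K'$ and average over the conditioning. □

Next we replace the gamma variables by a truncated Cornish–Fisher transformation [5] of normal variables. Fix a smooth even cutoff $\chi$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\Lambda_\ell=10\sqrt{\log\ell}$ and
$$a_1(z)=\frac{z^2-1}3,\qquad a_2(z)=\frac{z^3-7z}{36},$$
$$w_\ell^{(i)}(z)=s_\ell^i\Big(\chi(z/\Lambda_\ell)a_i(z)-\mathbb E\big[\chi(Z_\ell/\Lambda_\ell)a_i(Z_\ell)\big]\Big),\qquad i=1,2.$$
The subtracted expectations are $O(\ell^{-10})$. Let $w_\ell=w_\ell^{(1)}+w_\ell^{(2)}$ and $Y_\ell=Z_\ell+w_\ell(Z_\ell)$.

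Since $s_\ell\Lambda_\ell\to0$, differentiation shows that there are absolute constants $M_0,L$ with the following properties. If $\ell\ge N\ge M_0$ and $\lambda\ge\Lambda_\ell$, then $w_\ell$ satisfies (3.3) with $s=s_N$, and $w_\ell^{(2)}$ satisfies it with $s=s_N^2\lambda$. In particular $|w_\ell'|\le1/2$, so $Y_\ell$ has density at most $1$ and second moment at most $9/4$.

**Lemma 4.3.** *For $M\ge M_0$, the total variation distance between $(X_\ell)_{\ell\ge M}$ and $(Y_\ell)_{\ell\ge M}$ is at most $C/M$.*

*Proof.* We may assume that $M$ is large. Write $s=s_\ell$ and $\psi(z)=z+w_\ell(z)$, and let $\rho_\ell$ be the density of $X_\ell$. For $|z|\le\Lambda_\ell$, expand
$$\zeta(z)=\log\big(\rho_\ell(\psi(z))\psi'(z)/\varphi(z)\big)$$
using (B.3). The coefficients of $s$ and $s^2$ are
$$a_1'-za_1+\tfrac13H_3,\qquad a_2'-za_2+\tfrac52a_1^2-\tfrac12(a_1')^2-\big(\tfrac14z^4-\tfrac12z^2+\tfrac1{12}\big).$$
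Both vanish, so $|\zeta(z)|\le Cs^3(1+|z|^5)$. The squared Hellinger distance between $X_\ell$ and $Y_\ell$ is therefore at most
$$\mathbb E\big[(e^{\zeta(Z_\ell)/2}-1)^2;|Z_\ell|\le\Lambda_\ell\big]+\mathbb P(|Z_\ell|>\Lambda_\ell)+\mathbb P(|X_\ell|>\Lambda_\ell/2)\le C\ell^{-3},$$
by (B.4). Squared Hellinger distance is subadditive over products and dominates squared total variation. Summing over $\ell\ge M$ finishes the proof. □

**Theorem 4.1.** *For every spectrum of finite variance, every $M\ge2$ and every band $B$, the series $\mathcal E_M(B)$ converges absolutely and*
$$\big|\mathbb P(R_M\in B)-\mathbb P(G_M\in B)-\mathcal E_M(B)\big|\le C\,\frac{\log^3M}M.\tag{4.2}$$
*Moreover,*
$$\Delta_M\le C\,\frac{\log^{3/2}M}{\sqrt M},\qquad \Delta_M^{\rm sym}\le C\,\frac{\log^3M}M.\tag{4.3}$$

*Proof.* Apply Lemma 4.2 with $\varepsilon=1$ to the blocks $[2^iN,2^{i+1}N)$. For $N\ge M$ this gives
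$$\sum_{\ell\ge N}s_\ell|e_\ell(B)|\le CN^{-1/2}\log^{3/2}N.\tag{4.4}$$
If $B$ is symmetric, every $e_\ell(B)$ vanishes because $H_3$ is odd. Hence (4.3) follows from (4.2). By (4.4), it suffices to prove (4.2) for $M\ge M_0$.

For $M\le N\le\infty$ define
$$G^{(N)}=\sum_{M\le\ell<N}c_\ell Y_\ell P_\ell+\sum_{\ell\ge N}c_\ell Z_\ell P_\ell,\qquad p_N=\mathbb P(G^{(N)}\in B).$$
Then $p_M=\mathbb P(G_M\in B)$, and Lemma 4.3 gives $|\mathbb P(R_M\in B)-p_\infty|\le C/M$.

*High frequencies.* Condition on the frequencies outside $[N,2N)$. Lemma 4.1 with $\delta=1/N$ and the bound on $g'$ in Proposition 3.1, with $\lambda=C\sqrt{\log N}$, give
$$|p_{2N}-p_N|\le CN^{-1/2}\log^{3/2}N.$$
Suppose first that $B$ constrains only finitely many angles. We have $G^{(N)}\to G^{(\infty)}$ almost surely. At each angle, either all these processes vanish or the limit has a density. So $p_N\to p_\infty$, and summing over $N=2^iM^2$ yields
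$$|p_\infty-p_{M^2}|\le CM^{-1}\log^{3/2}M.\tag{4.5}$$
By the Lindelöf property of $C[-1,1]$, every band is the intersection of a decreasing sequence of bands that constrain finitely many angles. Hence (4.5) holds for all bands.

*Remaining frequencies.* Condition on the frequencies outside $I=[M,M^2)$, and take $K'$ from Lemma 4.1 with $\delta=M^{-4}$. Proposition 3.1, with $s=s_M$ and $\lambda=C\sqrt{\log M}$, gives
$$\mathbb P(Y\in K')-\mathbb P(Z\in K')=g'(0)+O(M^{-1}\log^3M).$$
The expression (3.4) is linear in $w$. By the bound on $g'$, the part coming from $w^{(2)}$ is $O(s_M^2\lambda^4)$. The function $zw_\ell^{(1)}-(w_\ell^{(1)})'$ differs from $s_\ell H_3/3$ by $O(\ell^{-10})$ in $L^1(\varphi)$. Thus
$$g'(0)=\frac13\sum_{\ell\in I}s_\ell\,\mathbb E[H_3(Z_\ell)\mathbf 1_{K'}(Z)]+O(M^{-1}\log^2M).$$
Replacing $K'$ by $K$ costs $O(1/M)$, by Lemma 4.1 and (4.1). Averaging over the conditioning, we obtain
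$$p_{M^2}-p_M=\frac13\sum_{M\le\ell<M^2}s_\ell e_\ell(B)+O(M^{-1}\log^3M).$$
Together with (4.5), and (4.4) at $N=M^2$, this proves (4.2). □

## 5. Removing the logarithmic factor

We need to know that no Legendre polynomial dominates a run of its neighbours, at any angle. The index $k$ below may be an endpoint of the run.

**Lemma 5.1.** *Let $N\ge1$, and let $I\subset[N,2N]$ consist of $n$ consecutive integers. For all $k\in I$ and $t\in[-1,1]$,*
$$P_k(t)^2\le\frac Cn\sum_{\ell\in I}P_\ell(t)^2.$$

*Proof.* We may assume $n\ge2$ and, by parity, $t\ge0$. Write $y_i=P_i(t)$. Let $(q_i)$ be the solution of the recurrence (B.1) with $q_k=0$ and $q_{k-1}=1$. Put $E_i=q_i^2+q_{i-1}^2-2tq_iq_{i-1}$. Then
$$E_i=(tq_i-q_{i-1})^2+(1-t^2)q_i^2,\qquad E_{i+1}=\Big(\frac i{i+1}\Big)^2(tq_i-q_{i-1})^2+(1-t^2)q_i^2.$$
So $E_i$ is nonincreasing and $i^2E_i$ is nondecreasing. As $E_k=1$, we get $E_i\le4$ for $i\ge N$. Also $E_i\ge\frac12(q_i-q_{i-1})^2$, because $t\ge0$. Hence $|q_i-q_{i-1}|\le3$ and $|q_i|\le3n$ on $I$.

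Let $\Sigma=\sum_{i\in I}|y_i|$. Choose $i_0$ among the first $\lceil n/3\rceil$ elements of $I$, and $i_1$ among the last $\lceil n/3\rceil$, with $|y_{i_0}|,|y_{i_1}|\le3\Sigma/n$. Then $i_1-i_0\ge n/6$.

By (B.1), the Wronskian $i(y_iq_{i-1}-y_{i-1}q_i)$ is constant, and so equals $ky_k$. Dividing by $i$ and summing gives
$$ky_k\sum_{i=i_0+1}^{i_1}\frac1i=y_{i_1}q_{i_1-1}-y_{i_0}q_{i_0+1}+\sum_{i_0<i<i_1}y_i(q_{i-1}-q_{i+1}).$$
The left side has modulus at least $n|y_k|/12$, and the right side at most $24\Sigma$. The Cauchy–Schwarz inequality completes the proof. □

**Theorem 5.1.** *Let $M\ge2$ and $A\ge1$. Suppose that the spectrum has finite variance and that $f_\ell^*\le f_\ell\le Af_\ell^*$ for all $\ell\ge M$, where $f^*_\ell\ge0$.*

*(a) If every block $[2^iM,2^{i+1}M)$, $i\ge0$, is a union of at most $J$ intervals on each of which $f^*$ is monotone, then*
$$\Delta_M\le\frac{CAJ}{\sqrt M}.$$
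*In particular, $\Delta_M\le CM^{-1/2}$ whenever $(f_\ell)_{\ell\ge M}$ is nonincreasing.*

*(b) If $f^*$ is constant on every such block, then $\Delta_M\le CAM^{-1}\log^3M$.*

*Proof.* (a) Take one interval of monotonicity inside a block $[N,2N)$. List its elements as $k_1,\dots,k_d$, starting from the end where $f^*$ is largest. Then $c_{k_i}\le\sqrt2A\,c_{k_{i'}}$ for $i'\le i$.

For $j\ge0$ with $2^j\le d$, put
$$I=\{k_i:i<2^{j+1}\},\qquad I'=\{k_i:2^j\le i<2^{j+1}\},$$
so that $2^j\le|I|<2^{j+1}$. For $k_i\in I'$, Lemma 5.1 applied to $\{k_1,\dots,k_i\}$ gives
$$c_{k_i}^2P_{k_i}(t)^2\le\frac{CA^2}i\sum_{i'\le i}c_{k_{i'}}^2P_{k_{i'}}(t)^2\le CA^22^{-j}|u_I(t)|^2.$$
Lemma 4.2 therefore applies with $\varepsilon=CA2^{-j/2}$. Its logarithm involves only $|I|$, so
$$\sum_{i=1}^d|e_{k_i}(B)|\le C\sum_{j\ge0}\big(A2^{-j/2}(j+2)^{3/2}+2^{-j}\big)\le CA.$$
The block $[N,2N)$ thus contributes at most $CAJN^{-1/2}$ to $|\mathcal E_M(B)|$. Sum over $N=2^iM$ and use (4.2), noting that $M^{-1}\log^3M\le CM^{-1/2}$.

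(b) By Lemma 5.1, Lemma 4.2 applies to $I=I'=[N,2N)$ with $\varepsilon=CAN^{-1/2}$. Summing over the blocks gives $|\mathcal E_M(B)|\le CAM^{-1}\log^{3/2}M$. Use (4.2) again. □

## 6. Lower bounds

Part (b) of the next theorem uses the classical idea that the phases of lacunary frequencies can be prescribed almost independently.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For all large $M$, the nonincreasing spectrum $f_\ell=\mathbf 1\{\ell\le M\}$ has $\Delta_M\ge cM^{-1/2}$ and $\Delta_M^{\rm sym}\ge cM^{-1}$.*

*(b) For all large $M$, some spectrum of finite variance has*
$$\Delta_M\ge c\sqrt{\frac{\log M}M}.$$
*There is also one fixed spectrum of finite variance for which this holds for infinitely many $M$.*

*Proof.* (a) Here $R_M(1)=c_MX_M$. By (B.3),
$$\mathbb P(0\le X_M\le1)-\mathbb P(0\le Z_M\le1)=-\tfrac13\varphi(0)s_M+O(s_M^2).$$
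For the interval $[-1/4,1/4]$ the corresponding difference is
$$s_M^2\int_{-1/4}^{1/4}\Big(\frac{H_3(x)^2}{18}-\frac{x^4}4+\frac{x^2}2-\frac1{12}\Big)\varphi(x)\,dx+O(s_M^3),$$
and the integrand is strictly negative.

(b) *The spectrum and the angles.* Fix a small absolute $\eta>0$, chosen below, and an integer $d\ge8\pi/\eta$. Let $n$ be the largest integer with $d^{n+1}\le M$. Put $f_\ell=1$ at $\ell_j=M+d^j$, $1\le j\le n$, and $f_\ell=0$ elsewhere. We write $Z_j$ for $Z_{\ell_j}$.

Given $S\subset\{1,\dots,n\}$, let $\vartheta_j=0$ for $j\in S$ and $\vartheta_j=\pi/2$ otherwise. We construct nested intervals $\Gamma_j$ of length $4\pi d^{-j-1}$, starting with $\Gamma_0=[1,1+4\pi/d]$. The left half of $\Gamma_{j-1}$ contains a point where $d^j\gamma\equiv\vartheta_j\pmod{2\pi}$, and we let $\Gamma_j$ begin there. On $\Gamma_n$, every phase $d^j\gamma$ is within $\eta/2$ of $\vartheta_j$ modulo $2\pi$.

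Since $\Gamma_n$ has length at least $4\pi/M$, it contains a point $\gamma_S$ with $r_M\gamma_S\equiv\pi/4\pmod{2\pi}$. By (B.2), for large $M$ the numbers
$$u_j(S)=\big(\tfrac\pi2r_{\ell_j}\sin\gamma_S\big)^{1/2}P_{\ell_j}(\cos\gamma_S)$$
satisfy $|u_j(S)-\mathbf 1_S(j)|\le\eta$. Define
$$\Psi=\Psi(Z)=\max_S\Big(\sum_ju_j(S)Z_j-|S|\Big).$$
Each $\sum_ju_j(S)Z_j$ is a positive multiple of $G_M(\cos\gamma_S)$. Hence, for every $\tau$, we have $\{\Psi\le\tau\}=\{G_M\in B_\tau\}$ for some band $B_\tau$.

*Correlation with $H_3$.* Let $S$ attain the maximum, and put $S_0=\{j:Z_j>1\}$. Comparing the values at $S$ and $S_0$ gives
$$\sum_{j\in S\triangle S_0}|Z_j-1|\le2\eta\sum_j|Z_j|.$$
Counting separately the indices with $|Z_j-1|\le\sqrt\eta$, we get $\mathbb E|S\triangle S_0|\le3\sqrt\eta\,n$. Since $\partial_j\Psi=u_j(S)$ almost everywhere,
$$\sum_j\mathbb E\big(\partial_j\Psi-\mathbf 1\{Z_j>1\}\big)^2\le8\sqrt\eta\,n.$$

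Put $\Theta=\sum_j(s_{\ell_j}/s_M)H_3(Z_j)$, whose weights lie in $[1/2,1]$. Gaussian integration by parts gives $\mathbb E[\Psi H_3(Z_j)]=\mathbb E[(Z_j^2-1)\partial_j\Psi]$. Also $\mathbb E[Z_j^2-1;Z_j>1]=\varphi(1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\Psi\Theta]\ge n\big(\varphi(1)/2-4\eta^{1/4}\big)\ge n/10,$$
once $\eta$ is small enough.

*Choice of the level.* Let $\Phi(\tau)=\mathbb E[\Theta;\Psi\le\tau]=3\mathcal E_M(B_\tau)/s_M$. Since $\mathbb E\Theta=0$, we have $\mathbb E[\Psi\Theta]=-\int\Phi(\tau)\,d\tau$. The function $\Psi$ is $2\sqrt n$-Lipschitz and $\mathbb E\Theta^2\le6n$. Gaussian concentration and the Cauchy–Schwarz inequality give
$$|\Phi(\mathbb E\Psi+y\sqrt n)|\le\sqrt{6n}\,e^{-y^2/16}.$$
Thus, for any $y_0>0$,
$$\frac n{10}\le2y_0\sqrt n\,\sup|\Phi|+\sqrt6\,n\int_{|y|>y_0}e^{-y^2/16}dy.$$
A large absolute $y_0$ yields $\sup|\Phi|\ge c\sqrt n$. As $n\ge c\log M$, the first claim follows from (4.2).

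*One fixed spectrum.* Multiplying the spectrum by a positive constant leaves $\Delta_M$ unchanged. Moreover, $\Delta_M$ is lower semicontinuous for the norm $\sum(2\ell+1)|f_\ell|$. Indeed, convergence in this norm implies weak convergence of both processes. Every band is the decreasing limit of the bands with boundaries $a-\epsilon$, $b+\epsilon$, and these are continuity sets for all but countably many $\epsilon$.

Let $f^{(M)}$ be the spectrum constructed above, which is supported in $(M,2M]$. Take $M_1$ large, $M_{k+1}>2M_k$ and $f=\sum_k\epsilon_kf^{(M_k)}$. If the $\epsilon_k>0$ decrease fast enough, then $f$ has finite variance and $\Delta_{M_k}(f)\ge\frac12\Delta_{M_k}(f^{(M_k)})$ for every $k$. □

## 7. Conclusion

The normal approximation of [9, Theorem 5.1] holds for the entire error curve, uniformly over bands and over spectra of finite variance. For monotone spectra the worst-case error has the exact order $M^{-1/2}$, the same as at one angle. For unrestricted spectra the worst-case order is strictly larger.

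We have not determined the exact logarithmic factors for unrestricted spectra. Up to constants, the worst case lies between $M^{-1/2}\log^{1/2}M$ and $M^{-1/2}\log^{3/2}M$ for general bands, and between $M^{-1}$ and $M^{-1}\log^3M$ for symmetric bands. Pixelization and incomplete sky coverage are not treated here.

## Appendix A: Examples

**Example A.1.** The Laplace–Beltrami model of [9] has $f_\ell=(\ell(\ell+1)+c^2)^{-2}$, where $c$ is the model parameter. This spectrum decreases and satisfies $f_\ell\le16f_{2\ell}$. Theorem 5.1(b) gives $\Delta_M\le CM^{-1}\log^3M$, uniformly in the parameter. The same order holds whenever $f_\ell\asymp\ell^{-\alpha}$ with $\alpha>2$.

**Example A.2.** For $f_\ell=4\pi z^\ell/(2\ell+1)$ with $0<z<1$, see [9, Example A.3], Theorem 5.1(a) gives $\Delta_M\le CM^{-1/2}$, uniformly in $z$. At $t=1$ we have $\kappa_{3,M}\ge2s_M(1-z^2)^{3/2}$. By (2.1) and (4.2), $\Delta_M\asymp M^{-1/2}$ as $M\to\infty$, for each fixed $z$.

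## Appendix B: Auxiliary formulae

1. The Legendre polynomials satisfy
$$(i+1)P_{i+1}(t)=(2i+1)tP_i(t)-iP_{i-1}(t).\tag{B.1}$$
Laplace's formula [15, Theorem 8.21.2] gives, uniformly for $\gamma\in[1,2]$,
$$\big(\tfrac\pi2r_\ell\sin\gamma\big)^{1/2}P_\ell(\cos\gamma)=\cos(r_\ell\gamma-\pi/4)+O(1/\ell).\tag{B.2}$$

2. With $s=s_\ell$ and $r=r_\ell$, the density of $X_\ell$ is $\rho_\ell(x)=r^{r-1/2}e^{-r}\Gamma(r)^{-1}(1+sx)^{r-1}e^{-x/s}$ for $sx>-1$. For $|sx|\le1/2$, the formulae of Stirling and Taylor give
$$\log\frac{\rho_\ell(x)}{\varphi(x)}=\frac s3H_3(x)-s^2\Big(\frac{x^4}4-\frac{x^2}2+\frac1{12}\Big)+O\big(s^3(1+|x|^5)\big).\tag{B.3}$$
Chernoff's bound gives
$$\mathbb P(|X_\ell|>x)\le2e^{-x^2/4},\qquad 0\le x\le\sqrt{r_\ell}.\tag{B.4}$$

3. Let $\xi_k$ be independent and centered, $|u|=1$ and $\beta\ge2$. In terms of the sub-Gaussian and sub-exponential norms, the inequalities of Hoeffding and Bernstein [17, Chapter 2] give
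$$\|u\cdot\xi\|_\beta\le C\sqrt\beta\,\max_k\|\xi_k\|_{\psi_2},\qquad \|u\cdot\xi\|_\beta\le C\beta\max_k\|\xi_k\|_{\psi_1}.\tag{B.5}$$

4. The standard Gaussian measure on an affine subspace, conditioned on a convex subset of positive measure, has covariance at most the identity [1].

5. If $\Psi$ is $L$-Lipschitz, each tail of $\Psi(Z)-\mathbb E\Psi(Z)$ beyond $y\geq0$ has probability at most $e^{-y^2/(2L^2)}$.
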